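\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tin}{{\rm in}}
\newcommand{\tout}{{\rm out}}

\title{Entropies of tailored directed graph ensembles\\ with arbitrary degrees and degree correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We calculate the entropy of ensembles of simple directed graphs with a prescribed degree sequence and prescribed degree-degree correlations, with no restriction on the density or on the largest degree. If the numbers of arcs between degree classes are fixed at realisable values, an explicit formula gives the number of graphs up to a factor $e^{O(T)}$, where $T$ is the number of classes. The constant is absolute, and the order of the error is optimal for this formula. If the correlations are imposed through a kernel, a companion formula gives the entropy up to $O(M^{8/9}\log M)$, where $M$ is the number of arcs. We deduce a necessary and sufficient condition for the entropy formula of Roberts, Coolen and Schlitt to be correct up to $o(M)$.
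\end{abstract}

\section{Introduction}

The entropy of a null model measures how much of a network is left undecided by the features that the model reproduces. For directed networks, Roberts, Coolen and Schlitt \cite{RCS} calculated this entropy when the features are the in- and out-degrees and the joint distribution of the degrees at the two ends of an arc, extending the nondirected theory of \cite{Ann}. They found that the correlations lower the entropy per arc by a mutual information. Their steepest descent calculation keeps the degree distribution fixed while the number of nodes $N$ grows, and leaves an unspecified error $o(N)$ in the total entropy. Gene regulation networks, their main application, contain hubs and degree classes with very few members. Here we derive entropy formulae that hold for every realisable degree sequence, with errors that are bounded at finite $N$.

Related sparse formulae exist for node neighbourhoods \cite{RC} and for degree-corrected block models \cite{Pei}. Rigorous entropies, to accuracy $o(N)$, are known when the local statistics approach a limit with finite mean degree \cite{BC,DA}. If only the degrees are prescribed, the number of graphs is known asymptotically for sufficiently sparse \cite{GHIM}, nearly regular \cite{GM,LW} and tame dense \cite{BH} sequences. Within their ranges these enumerations are more precise than ours. The published bounds that apply to all degree sequences \cite{Bar,BLP,Meh} do not impose correlations, and in general leave a gap of order at least $N$ in the entropy. For a sparse graph this is the order of the correlation term itself. Closest in spirit to our results is \cite{ACSS}, which bounds the error of the Bethe approximation to a permanent in terms of the nonnegative rank of the matrix; this corresponds to all degrees being one. We know of no earlier formula for prescribed degree correlations with an error $o(M)$ uniformly over all graphs with $M$ arcs.

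We obtain three results. In section~\ref{sec:hard} the number of arcs between each pair of the $T$ degree classes is fixed, and we find the entropy up to $O(T)$ (Theorem~\ref{th:hard}). One always has $T=O(M^{2/3})$, and for bounded $T$ the number of graphs is determined up to a constant factor. In section~\ref{sec:soft} we treat the kernel ensemble of \cite{RCS}, for any degree sequence and any kernel for which it is defined, with error $O(M^{8/9}\log M)$ (Theorem~\ref{th:soft}). In section~\ref{sec:tests} we show that the error $O(T)$ is attained, and decide exactly when the formula of \cite{RCS} is correct up to $o(M)$ (Theorem~\ref{th:crit}). Two analytical lemmas are proved in the appendices.

Our notation is as follows. A graph is an $N\times N$ matrix $\mathbf c$ with entries in $\{0,1\}$ and zero diagonal, where $c_{ij}=1$ denotes an arc from $j$ to $i$. Row sums are thus in-degrees and column sums are out-degrees. We assume $M\ge1$. We write $H(u)=-u\log u-(1-u)\log(1-u)$, $\Ent$ for Shannon entropy, and $e_k$ for the $k$th elementary symmetric polynomial. Entropies are totals, not values per node. The letter $C$ denotes positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute, unless a subscript shows a dependence.

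\section{Directed graphs with hard constraints on degrees and degree correlations}
\label{sec:hard}

\subsection{Definition of the problem}

Let the nodes be partitioned into classes $V_1,\dots,V_T$ of sizes $n_a\ge1$. We want the number $\cN$ of graphs in which every node of $V_a$ has degrees $(k_a^\tin,k_a^\tout)$ and
\begin{equation}
\sum_{i\in V_a}\sum_{j\in V_b}c_{ij}=E_{ab}\qquad\text{for all }a,b.
\label{eq:blocks}
\end{equation}
We assume only that $\cN>0$. If different classes have different degree pairs we speak of \emph{degree classes}. Then $E_{ab}/M$ is the joint distribution of the degrees at the two ends of an arc.

Put $N_{ab}=n_a(n_b-\delta_{ab})$ and $p_{ab}=E_{ab}/N_{ab}$, with $p_{aa}=0$ if $n_a=1$. A \emph{profile} is a vector $x\in[0,1]^d$ whose entries sum to an integer $k$. Each class has two profiles:
\begin{equation}
\begin{aligned}
x_a^\tin&:\quad n_b-\delta_{ab}\text{ entries equal to }p_{ab},\text{ for each }b,\\
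x_a^\tout&:\quad n_b-\delta_{ab}\text{ entries equal to }p_{ba},\text{ for each }b.
\end{aligned}
\label{eq:profiles}
\end{equation}
Their sums are $k_a^\tin$ and $k_a^\tout$.

For a profile $x$, let $\nu_x$ be the law of largest entropy on $\{\xi\in\{0,1\}^d:\sum_j\xi_j=k\}$ with mean $x$. This is the conditional Poisson law of survey sampling \cite{Haj,CDL}. By convex duality its entropy is
\begin{equation}
h(x)=\inf_{z>0}\Big\{\log e_k(z)-\sum_jx_j\log z_j\Big\}.
\label{eq:h}
\end{equation}
We define
\begin{equation}
\begin{gathered}
g(x)=h(x)-\sum_jH(x_j)\le0,\qquad \lambda(x)=\sum_jx_j(1-x_j),\\
\Phi_n(x)=n\,g(x)+\tfrac12\log\big(1+n\lambda(x)\big).
\end{gathered}
\label{eq:Phi}
\end{equation}
These functions are continuous on the polytope of profiles with given $d$ and $k$, and do not change when entries equal to $0$ or $1$ are deleted. Appendix~\ref{app:g} proves the following properties.

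\begin{lemma}\label{lem:g}
Let $x\in(0,1)^d$ be a profile and $\lambda=\lambda(x)$. Let $\gamma$ be the gradient of $g$ at $x$, defined up to a constant vector. For $\sum_j\delta_j=0$, let $D^rg[\delta]$ be the $r$th derivative of $g$ at $x$ in the direction $\delta$, and put $\|\delta\|_x=\|\delta\|_\infty+\|\delta\|_1/\lambda$. Then
\begin{itemize}
\item[(a)] $g(x)=-\frac12\log(1+\lambda)+O(1)$;
\item[(b)] $|\gamma_i-\gamma_j|\le C|x_i-x_j|/\lambda$;
\item[(c)] $|D^rg[\delta]|\le C\min(1,\lambda)\|\delta\|_x^r$ for $r=2,3$;
\item[(d)] $g(x)+\frac12\sum_jH(x_j)$ is concave, for given $d$ and $k$;
\item[(e)] if $\xi$ has law $\nu_x$, then $\E\,D^2g[\xi-x]=1$, and $\E\,e^{\alpha\|\xi-x\|_1}\le e^{C_\alpha\lambda}$ for each $\alpha>0$.
\end{itemize}
\end{lemma}

Parts (a) and (d) extend at once to all profiles. The meaning of $\Phi_n$ is given by the next estimate, proved in appendix~\ref{app:F}.

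\begin{lemma}\label{lem:F}
Let $y\in\{0,\dots,n\}^d$ have sum $nk$. Let $F_n(y)$ be the probability that a uniformly random $n\times d$ binary matrix with column sums $y$ has all row sums equal to $k$. Then $F_n(y)>0$ and
\[
\log F_n(y)=\Phi_n(y/n)+O(1).
\]
\end{lemma}

\subsection{Entropy evaluation with self-links allowed}

We first allow nonzero diagonal entries, which then count towards the degrees and towards (\ref{eq:blocks}). Let $\tilde\cN>0$ be the number of such matrices. Define $\tilde x_a^\tin$ and $\tilde x_a^\tout$ as in (\ref{eq:profiles}), but with $\delta_{ab}$ omitted both there and in $N_{ab}$. We will show that
\begin{equation}
\log\tilde\cN=\sum_{a,b}\log\binom{n_an_b}{E_{ab}}
+\sum_a\big[\Phi_{n_a}(\tilde x_a^\tin)+\Phi_{n_a}(\tilde x_a^\tout)\big]+O(T).
\label{eq:loops}
\end{equation}

\paragraph{Averaging a profile.}
Let $\bar x$ be obtained from a profile $x$ by averaging over the parts $J$ of a partition of the coordinates. Write $\delta=x-\bar x$, $\lambda=\lambda(x)$ and $\bar\lambda=\lambda(\bar x)$, so that $\bar\lambda-\lambda=\|\delta\|_2^2$. If $\bar\lambda=0$ then $x=\bar x$. Otherwise
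\begin{equation}
|\Phi_n(x)-\Phi_n(\bar x)|\le Cn\Big[\frac{\bar\lambda-\lambda}{\bar\lambda}+\frac{\bar\lambda-\lambda}{1+\lambda}\Big].
\label{eq:avg}
\end{equation}
For $\lambda<\bar\lambda/2$ this follows from Lemma~\ref{lem:g}(a), which gives $\Phi_n(x)=-\frac{n-1}2\log(1+\lambda)+O(n)$. For $\lambda\ge\bar\lambda/2$, delete the parts on which $\bar x$ is $0$ or $1$. Lemma~\ref{lem:g}(b) then gives, for $0\le u<1$,
\[
\Big|\frac{d}{du}g(\bar x+u\delta)\Big|
=\Big|\sum_J\frac1{2|J|}\sum_{j,l\in J}(\gamma_j-\gamma_l)(\delta_j-\delta_l)\Big|
\le\frac{C\|\delta\|_2^2}{\bar\lambda}.
\]
The logarithmic term of $\Phi_n$ changes by at most $\frac12\log(\bar\lambda/\lambda)$, and (\ref{eq:avg}) follows.

\paragraph{Imposing the degrees class by class.}
Start from the $\prod_{a,b}\binom{n_an_b}{E_{ab}}$ matrices that satisfy (\ref{eq:blocks}). There are $2T$ conditions left, each stating that the rows, or the columns, of one class have equal sums. We impose them in succession. Let $\Prob$ be the uniform law given those imposed so far, and let $R$ be the next one. By transposition we may suppose that $R$ concerns the rows of $V_a$. With $n=n_a$ and $\bar x=\tilde x_a^\tin$, it suffices to prove
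\begin{equation}
\log\Prob(R)=\Phi_n(\bar x)+O(1).
\label{eq:step}
\end{equation}
For $n=1$ the event $R$ is certain and $\Phi_1=O(1)$. So let $n\ge2$.

Put $y_j=\sum_{i\in V_a}c_{ij}$. All the conditions other than $R$ involve the rows of $V_a$ only through $y$. Hence $\Prob(R\mid y)=F_n(y)$. Thus $\E F_n(y)=\Prob(R)$ and $\E[1/F_n(y)\mid R]=1/\Prob(R)$, and Jensen's inequality gives
\begin{equation}
\E\log F_n(y)\le\log\Prob(R)\le\E[\log F_n(y)\mid R].
\end{equation}
The class average of $x=y/n$ is $\bar x$. By Lemma~\ref{lem:F} and (\ref{eq:avg}), we obtain (\ref{eq:step}) once we show that
\begin{equation}
\E(\bar\lambda-\lambda)\le\frac{\bar\lambda}n,\qquad
A:=\E\,\frac{\bar\lambda-\lambda}{1+\lambda}\le\frac6n,
\label{eq:moments}
\end{equation}
whichever subset of the $2T$ conditions has been imposed.

\paragraph{Fluctuations of the column sums.}
We resample two columns at a time, as in the algorithms of \cite{Ver,Str}. We use the following observation.
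\begin{quote}
$(*)$ If $D$ exchangeable signs have a sum with second moment at most $D$, then the product of any two has nonpositive mean. So the sum of any $m$ of them has second moment at most $m$.
\end{quote}
Take distinct $j,l\in V_b$, and condition on all other columns and on the entrywise sum of columns $j$ and $l$. Consider the signs $c_{ij}-c_{il}$ in the rows where these columns differ. They are uniform subject to having sum zero if the column condition of $V_b$ has been imposed, and independent and uniform otherwise. By $(*)$, the conditional mean of $(y_j-y_l)^2$ is at most the number $D_{jl}$ of rows of $V_a$ in which the two columns differ. Under the same conditioning $\lambda$ varies by at most $1/2$, so $1+\lambda$ varies by a factor at most $3/2$. Therefore
\[
\E(y_j-y_l)^2\le\E D_{jl},\qquad
\E\frac{(y_j-y_l)^2}{1+\lambda}\le\frac32\,\E\frac{D_{jl}}{1+\lambda}.
\]
With $r_{ib}=\sum_{j\in V_b}c_{ij}$ we have
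\begin{align*}
\sum_b\frac1{2n_b}\sum_{j,l\in V_b}(y_j-y_l)^2&=n^2(\bar\lambda-\lambda),\\
\sum_b\frac1{2n_b}\sum_{j,l\in V_b}D_{jl}&=\sum_b\sum_{i\in V_a}\frac{r_{ib}(n_b-r_{ib})}{n_b}\le n\bar\lambda,
\end{align*}
where the inequality is by concavity. This gives the first bound in (\ref{eq:moments}). It also gives $A\le\frac3{2n}\E[\bar\lambda/(1+\lambda)]\le\frac3{2n}(1+A)$, which implies the second because $n\ge2$. This completes the proof of (\ref{eq:loops}).

\subsection{Removal of self-links}

Put $\varepsilon_a=0$ if $p_{aa}\le1/2$ and $\varepsilon_a=1$ otherwise, and let $q_a=\min(p_{aa},1-p_{aa})$. Fill the diagonal of each of our graphs with $c_{ii}=\varepsilon_a$ for $i\in V_a$. This raises both degrees in $V_a$ by $\varepsilon_a$ and raises $E_{aa}$ by $n_a\varepsilon_a$. From now on $\tilde\cN$ and $\tilde x$ refer to these raised values. Then $\cN/\tilde\cN$ is the probability that a uniformly chosen matrix has the specified diagonal. We claim that
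\begin{equation}
\log(\cN/\tilde\cN)=\sum_an_a\log(1-q_a)+O(T).
\label{eq:diag}
\end{equation}

We fix the diagonal entries one at a time, class after class. Consider a class $V_a$ of size $n\ge2$; a class of size one imposes no condition. Exchanging $0$ and $1$ throughout the matrix if necessary, assume $\varepsilon_a=0$. Then $E_{aa}=qn(n-1)$ with $q=q_a\le1/2$. Condition on the diagonals of the earlier classes and on $c_{ii}=0$ for $i\in U$, where $U\subsetneq V_a$. Put $U'=V_a\setminus U$ and $m_{ij}=\E c_{ij}$. The rows in $U'$ may be permuted freely, and so may the columns. So $m_{ij}$ has a common value $m$ on $U'\times U'$, diagonal included. Equation (\ref{eq:diag}) follows if we show that
\begin{equation}
q-C/n\le m\le q.
\label{eq:m}
\end{equation}
If $U$ is empty then $m=q(1-1/n)$, so assume it is not.

Take $i\in U$ and $i'\in U'$. Let $\mathcal D$ be the set of columns $j\ne i$ in which rows $i$ and $i'$ differ. Given $\mathcal D$ and all entries outside $\{i,i'\}\times\mathcal D$, the signs $c_{ij}-c_{i'j}$, $j\in\mathcal D$, are uniform subject to having sum $c_{i'i}$. Put $\phi_j=c_{i'i}/|\mathcal D|$ for $j\in\mathcal D$, and $\phi_j=0$ otherwise. Then
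\begin{equation}
m_{ij}-m_{i'j}=\E\phi_j\ge0\quad(j\ne i),\qquad\sum_j\phi_j\le1.
\label{eq:mono}
\end{equation}
The same holds with rows and columns interchanged. It follows that every unfixed entry of $V_a\times V_a$ has mean at least $m$. Hence $m\le E_{aa}/(n^2-|U|)\le q$.

For the lower bound fix $j\in U'$, and let $y$ again be the vector of column sums within the rows of $V_a$. By the column version of (\ref{eq:mono}), each column $l\in U$ has on average at least as many ones outside $V_a$ as column $j$. Thus $\E y_j\ge\E y_l$ for all $l\in V_a$, and
\[
(n-1)q=E_{aa}/n\le\E y_j=nm+\sum_{i\in U}(m_{ij}-m).
\]
It therefore suffices to show that $\E\phi_j\le C/n$. By symmetry $\E\phi_j\le1/|U'|$, so we may assume $n\ge20$ and $|U'|\le n/10$.

For $l\in U\setminus\{i\}$, exchanging columns $j$ and $l$ is a bijection of the event $\{c_{lj}=0\}$ that turns $\phi_j$ into $\phi_l$. Summing over $l$ gives
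\[
\E\big[\phi_j\,\#\{l\in U\setminus\{i\}:c_{lj}=0\}\big]\le1.
\]
If $y_j\le3n/4$, the cardinality here is at least $n/10$. So $\E\phi_j\le10/n+\Prob(y_j>3n/4)$. For $l\in V_a\setminus\{j\}$, resample columns $j$ and $l$ in the rows other than $l$ where they differ. The signs have a prescribed sum in $\{0,\pm1\}$, so $(*)$ gives $\E(y_j-y_l)^2\le(\sqrt n+1)^2\le4n$. Averaging over $l$ gives $\E(y_j-E_{aa}/n)^2\le4n$. As $E_{aa}/n\le n/2$, we obtain $\Prob(y_j>3n/4)\le64/n$. This proves (\ref{eq:m}) and (\ref{eq:diag}).

\subsection{Final expression for the entropy}

It remains to express the sum of (\ref{eq:loops}) and (\ref{eq:diag}) through the original data. For a class of size $n\ge2$, with $q=q_a$ and $E=qn(n-1)$,
\[
\binom{N_{aa}}{E_{aa}}\Big/\binom{n^2}{E_{aa}+n\varepsilon_a}
=\prod_{u=0}^{n-1}\Big(1-\frac E{n^2-u}\Big)\asymp(1-q)^n .
\]
Next, append an entry $\varepsilon_a$ to $x_a^\tin$ and average over the $n$ coordinates belonging to $V_a$. The result is $\tilde x_a^\tin$. Here $\bar\lambda-\lambda=q^2(n-1)/n$ and $\lambda\ge(n-1)q(1-q)$, so $\bar\lambda-\lambda\le\lambda/n$. By (\ref{eq:avg}), $\Phi_n(\tilde x_a^\tin)=\Phi_n(x_a^\tin)+O(1)$, and likewise for the out-profile. For $n=1$ nothing changes. We have proved our main result.

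\begin{theorem}\label{th:hard}
For every partition into $T$ classes, and all degrees $(k_a^\tin,k_a^\tout)$ and arc numbers $E_{ab}$ that are realised by at least one graph,
\begin{equation}
\log\cN=\sum_{a,b}\log\binom{N_{ab}}{E_{ab}}
+\sum_a\big[\Phi_{n_a}(x_a^\tin)+\Phi_{n_a}(x_a^\tout)\big]+O(T),
\label{eq:main}
\end{equation}
where the profiles are given by (\ref{eq:profiles}), $\Phi_n$ is given by (\ref{eq:Phi}), and the implied constant is absolute.
\end{theorem}

The first sum counts the ways of placing arcs when degrees are ignored. Each further term is the cost of equalising the in- or out-degrees of one class. The theorem says that these $2T$ costs add, up to a bounded amount each, although there are $T^2$ blocks. By symmetry and convexity in $\log z$, the infimum (\ref{eq:h}) may be restricted to vectors that are constant on classes. So each term is a convex minimisation in at most $T$ variables.

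To compare $T$ with $M$ for degree classes, call a node \emph{light} if $k^\tin+k^\tout\le D$, and \emph{heavy} otherwise. For any $D\ge1$,
\begin{equation}
\#\{\text{light classes}\}\le(D+1)^2,\qquad\#\{\text{heavy nodes}\}\le2M/D.
\label{eq:light}
\end{equation}
Taking $D=M^{1/3}$ gives $T=O(M^{2/3})$. If only the empirical degree distribution is prescribed, rather than the sequence, one adds $\log(N!/\prod_an_a!)$ to (\ref{eq:main}).

\section{Directed graphs with degree correlations controlled by a kernel}
\label{sec:soft}

\subsection{Definition of the problem}

We keep the classes and the degrees, but replace (\ref{eq:blocks}) by weights $w_{ab}\ge0$. For distinct nodes $i\in V_a$ and $j\in V_b$ write $w_{ij}=w_{ab}$. A graph with the prescribed degrees is given the probability
\begin{equation}
\Prob(\mathbf c)=Z^{-1}\prod_{i\ne j}w_{ij}^{c_{ij}},
\label{eq:soft}
\end{equation}
where we assume $Z>0$. The ensemble of \cite{RCS} with kernel $Q$, conditioned on its degree sequence, is the case $w_{ab}=\bar kQ_{ab}/(N-\bar kQ_{ab})$, with $\bar k=M/N$.

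The numbers $E_{ab}$ are now random. Following \cite{RCS}, we express the entropy $\cS$ of (\ref{eq:soft}) through the correlations $W_{ab}=\E E_{ab}/M$ that the ensemble produces. From here on $p_{ab}=MW_{ab}/N_{ab}$. By symmetry this is the probability $p_{ij}$ of each possible arc from $V_b$ to $V_a$. Define profiles by (\ref{eq:profiles}), and put
\begin{equation}
\cS_{\rm B}(p)=\sum_{a,b}N_{ab}H(p_{ab})+\sum_an_a\big[g(x_a^\tin)+g(x_a^\tout)\big].
\label{eq:SB}
\end{equation}
This is the Bethe entropy of the degree constraints. Each ordered pair of nodes occurs in one in-profile and one out-profile, so $\cS_{\rm B}$ is concave by Lemma~\ref{lem:g}(d). For permanents this concavity is due to Vontobel \cite{Von}.

\subsection{Entropy evaluation}

The lower bound $\cS\ge\cS_{\rm B}(p)$ is a known consequence of real stability \cite{AOG,SV}, and we recall the argument. A real polynomial is stable if it has no zero with all variables in the open upper half-plane. Elementary symmetric polynomials and their products are stable. Theorem~1.1 of \cite{AOG} concerns multiaffine real stable polynomials $P=\sum_IP_Iz^I$ and $P'=\sum_IP'_Iz^I$ with nonnegative coefficients. It states that, for all $0<\alpha_e\le1$,
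\[
\sum_IP_IP'_I\ge\prod_e\alpha_e^{\alpha_e}(1-\alpha_e)^{1-\alpha_e}\;
\inf_{z>0}\frac{P(z)}{z^\alpha}\;\inf_{z>0}\frac{P'(z)}{z^\alpha}.
\]
Use one variable for each pair with $p_{ij}>0$, and take $\alpha_{ij}=p_{ij}$,
\[
P=\prod_ie_{k_i^\tin}\big((w_{ij}z_{ij})_j\big),\qquad
P'=\prod_je_{k_j^\tout}\big((z_{ij})_i\big).
\]
By (\ref{eq:h}) the inequality becomes $\log Z\ge\cS_{\rm B}(p)+\sum p_{ij}\log w_{ij}$. Since $\cS=\log Z-\sum p_{ij}\log w_{ij}$, the lower bound follows.

The upper bound comes from Theorem~\ref{th:hard}. Call a class large if $n_a>T$, and put
\[
\eta=\log(M+1)\sum_a\min(n_a,T).
\]
Let $L$ be the list of those $E_{ab}$ for which $a$ or $b$ is large. Each entry takes at most $M+1$ values, so $\Ent(L)\le2\eta$. Given the whole array $E$ the graph is uniform, whence
\[
\cS=\Ent(L)+\Ent(E\mid L)+\E\log\cN(E).
\]
Put $p^L_{ab}=\E[E_{ab}\mid L]/N_{ab}$. Given $L$, form a random matrix by drawing $E$ and then placing $E_{ab}$ arcs uniformly in each block, regardless of degrees. Its entries have means $p^L_{ab}$, so subadditivity of entropy gives
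\[
\Ent(E\mid L)+\E\sum_{a,b}\log\binom{N_{ab}}{E_{ab}}\le\E\sum_{a,b}N_{ab}H(p^L_{ab}).
\]
For a large class, the profiles computed from $E$ and from $p^L$ coincide. For the other classes, $|g|\le C\log(M+1)$ on either profile, by Lemma~\ref{lem:g}(a). The logarithmic term of each $\Phi_{n_a}$ is at most $\frac12\log(M+1)$. Hence (\ref{eq:main}) gives $\cS\le\E\,\cS_{\rm B}(p^L)+C\eta$, and concavity gives $\E\,\cS_{\rm B}(p^L)\le\cS_{\rm B}(p)$.

For degree classes, (\ref{eq:light}) with $D=M^{1/9}$ yields $\sum_a\min(n_a,T)\le(D+1)^2T+2M/D=O(M^{8/9})$. We arrive at the following result.

\begin{theorem}\label{th:soft}
For every ensemble (\ref{eq:soft}) with $Z>0$,
\[
0\le\cS-\cS_{\rm B}(p)\le C\log(M+1)\sum_a\min(n_a,T).
\]
For degree classes the right-hand side is $O(M^{8/9}\log(M+1))$.
\end{theorem}

The bound is uniform, so it can be averaged over any distribution of admissible degree sequences. One then adds the entropy of that distribution.

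\section{Tests and comparisons}
\label{sec:tests}

\subsection{Special cases and the size of the error}

Suppose that all arcs run from one class of $r$ nodes, of out-degree $l$, to another class of $n$ nodes, of in-degree $k$. The laws $\nu_x$ are then uniform, and Stirling's formula turns (\ref{eq:main}) into
\begin{equation}
\cN\asymp\binom rk^n\binom nl^r\Big/\binom{nr}{nk}.
\label{eq:good}
\end{equation}
This is the estimate proposed by Good and Crook \cite{GC}; see \cite{LW} for its sharper asymptotic form.

Next suppose that there are no arcs between different classes. Both $\log\cN$ and the explicit part of (\ref{eq:main}) are then sums over classes. A class of size $n$ with both degrees $n-1$ contributes zero to each. A class of size $n$ with both degrees $n-2$ is the complement of a derangement, and contributes $\log n!-1+o(1)$ to $\log\cN$ as $n\to\infty$. Its contribution to the formula is
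\[
\log\binom{n(n-1)}n+2n(n-2)\log\frac{n-2}{n-1}+\log\Big(1+\frac{n(n-2)}{n-1}\Big)
=\log\frac{n!}{2\pi}-\frac12+o(1).
\]
With $T$ classes of different large sizes, the error in (\ref{eq:main}) is therefore $0$ in the first case and $(\log2\pi-\frac12+o(1))T$ in the second. So $O(T)$ cannot be replaced by $\alpha T+o(T)$ for any constant $\alpha$, even for degree classes.

\subsection{Comparison with the mutual information formula}

Consider the ensemble (\ref{eq:soft}) with degree classes, and let $W_1$ and $W_2$ be the marginals of $W$. Take the formula of \cite{RCS}, multiply it by $N$, and remove the entropy of the random choice of degrees. Evaluated at the actual degrees and the actual $W$, it reads
\begin{equation}
\cS_0=M\log M-M-\sum_i\log(k_i^\tin!\,k_i^\tout!)
-M\sum_{a,b}W_{ab}\log\frac{W_{ab}}{W_{1}(a)W_{2}(b)}.
\label{eq:S0}
\end{equation}
We will show that its error is governed by
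\begin{equation}
\Theta=\sum_{a:\,k_a^\tin\ge2}\ \ \sum_{b:\,k_b^\tout\ge2}N_{ab}\,p_{ab}^2 .
\end{equation}

Put $\pi_k=k^ke^{-k}/k!$ and $\psi(u)=u+(1-u)\log(1-u)$, so that $u^2/2\le\psi(u)\le u^2$. For a profile with sum $k$, let $\Psi(x)=\sum_j\psi(x_j)$ and $\chi(x)=g(x)-\log\pi_k$. Since $MW_1(a)=n_ak_a^\tin$ and $MW_2(b)=n_bk_b^\tout$, substitution gives
\begin{equation}
\cS_0-\cS_{\rm B}=\sum_{i\ne j}\psi(p_{ij})-\sum_an_a\big[\chi(x_a^\tin)+\chi(x_a^\tout)\big]
+\sum_{a:\,n_a\ge2}MW_{aa}\log\frac{n_a}{n_a-1}.
\label{eq:diff}
\end{equation}
We need three facts:
\begin{equation}
0\le\chi\le1+\tfrac12\log(k+1),\qquad
\chi=\Psi\ \ (k\le1),\qquad
\chi\le\Big(1-\frac1{4e}\Big)\Psi\ \ (k\ge2).
\label{eq:chi}
\end{equation}
The upper bound in the first follows from $g\le0$ and Stirling's formula. For the lower bound, (\ref{eq:gs}) shows that $e^{g}$ is at least the probability that a certain sum of independent Bernoulli variables with mean $k$ equals $k$. For a given number of summands this probability is smallest in the binomial case \cite[Theorem 5]{Hoe}. Adding arbitrarily many summands of mean zero shows that it is at least $\pi_k$.

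For the other two facts, the case $k=0$ is trivial. For $k\ge1$,
\[
\Psi-\chi=-\sum_jx_j\log(x_j/k)-h(x)-\log k!.
\]
This is the relative entropy of a randomly ordered sample from $\nu_x$ with respect to $k$ independent draws from $x/k$. It vanishes for $k=1$. For $k\ge2$ it is at least $-\log\Prob(\text{the draws are distinct})$. Multinomial counts $X_j$ satisfy $\Prob(X_j\le1\text{ for all }j)\le\prod_j\Prob(X_j\le1)$ \cite{Mal}, and here $\Prob(X_j=2)\ge x_j^2/(4e)$. This proves (\ref{eq:chi}).

Now use (\ref{eq:light}) with $D=M^{1/5}$. The terms $\chi$ of heavy nodes contribute $O(M^{4/5}\log(M+1))$ to (\ref{eq:diff}). Each term of the last sum is at most $\min(n_a,2k_a^\tin)$, so that sum is $O(M/D+D^3)$. Pairs of light nodes satisfy
\begin{equation}
\sum_{a,b\text{ light}}N_{ab}p_{ab}^2\le2\sum_{a,b\text{ light}}\frac{MW_{ab}}{n_a}\,\frac{MW_{ab}}{n_b}\le2D^2(D+1)^2=O(M^{4/5}).
\label{eq:ll}
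\end{equation}
Every other pair $(i,j)$ occurs in the profile of at most one light node. Insert the last two facts of (\ref{eq:chi}) for the light nodes. In the resulting lower bound for (\ref{eq:diff}), the term $\psi(p_{ij})$ of such a pair has a nonnegative coefficient, which is at least $1/(4e)$ if $k_i^\tin,k_j^\tout\ge2$. For an upper bound use $\chi=\Psi$ when $k\le1$ and $\chi\ge0$ otherwise; only pairs counted in $\Theta$ keep a positive coefficient. Together with Theorem~\ref{th:soft} this gives the following.

\begin{theorem}\label{th:crit}
For every ensemble (\ref{eq:soft}) with degree classes and $Z>0$,
\[
\frac{\Theta}{8e}-CM^{8/9}\log(M+1)\ \le\ \cS_0-\cS\ \le\ \Theta+CM^{4/5}\log(M+1).
\]
Hence, along any sequence of such ensembles with $M\to\infty$, one has $\cS=\cS_0+o(M)$ if and only if $\Theta=o(M)$.
\end{theorem}

By (\ref{eq:ll}), $\Theta=o(M)$ whenever the degrees of the heavy nodes sum to $o(M)$. This holds if the empirical degree distribution converges, together with its mean, to a limit with finite positive mean. In that setting (\ref{eq:S0}) is thus correct up to $o(N)$, uniformly in the kernel.

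\subsection{Regulation networks with few regulators}

Let each of $n$ genes be regulated by two out of $r\ge2$ transcription factors, each of out-degree $2n/r$. For fixed $r$, (\ref{eq:good}) gives $\cS=n\log\binom r2+O_r(\log n)$, whereas $\cS_0=n\log(r^2/2)+O_r(\log n)$. The network is sparse, yet (\ref{eq:S0}) is too large by $n\log[r/(r-1)]$ in leading order. This agrees with $\Theta=4n/r$. The example lies outside the limit taken in \cite{RCS}, and shows that a bounded mean degree does not by itself justify using that limit.

\section{Discussion}

We have obtained entropy formulae for directed graphs with prescribed degrees and degree correlations that cover sparse graphs, dense graphs and graphs with hubs alike. The Poisson factors of the sparse theory are replaced by the function $g$, which accounts for the fact that a node cannot choose the same neighbour twice. Under hard constraints the error is bounded per degree class.

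Several questions remain. We have not computed numerical values for the constants. The error in Theorem~\ref{th:soft} is not claimed to be optimal, and we do not know whether it can be lowered to $O(T\log M)$. Finally, our proof uses the separation of a directed graph into rows and columns, and does not cover nondirected graphs with edges inside a degree class.

\appendix

\section{Properties of the function $g$}
\label{app:g}

Here we prove Lemma~\ref{lem:g}. We write $v_j=x_j(1-x_j)$.

\subsection{Exact identities}

Let $\mu_s$ be the law of independent Bernoulli variables $\xi_j$ with means $s_j$. Let $f_m$, $f^j_m$ and $f^{ij}_m$ be the probabilities under $\mu_s$ that their sum is $m$, where superscripts denote omitted coordinates. These are polynomials in $s$.

The law $\nu_x$ is $\mu_s$ conditioned on $\sum_j\xi_j=k$, for some $s\in(0,1)^d$, and $\theta_j=\log[s_j/(1-s_j)]$ is unique up to a common additive constant \cite{CDL}. The covariance matrix $\Sigma$ of $\nu_x$ has the constants as its kernel. As for any exponential family, $h$ is smooth in the interior, $\nabla h=-\theta$ and $dx=\Sigma\,d\theta$. Hence, with $\Sigma^+$ the pseudoinverse,
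\begin{equation}
\gamma_j=\log\frac{x_j}{1-x_j}-\theta_j,\qquad
D^2g[\delta]=\sum_j\frac{\delta_j^2}{v_j}-\delta^{\sf T}\Sigma^+\delta .
\label{eq:grad}
\end{equation}
Averaging $\log(\mu_x/\nu_x)$ over $\nu_x$ gives
\begin{equation}
g(x)=\log f_k+\sum_j\Big[x_j\log\frac{x_j}{s_j}+(1-x_j)\log\frac{1-x_j}{1-s_j}\Big]\ge\log f_k.
\label{eq:gs}
\end{equation}
Since $\log(\mu_x/\nu_x)$ is affine in $\xi$ with slope $\gamma$, we also have
\begin{equation}
\mu_x(\xi)=\nu_x(\xi)\,e^{g(x)+\gamma\cdot(\xi-x)}\qquad\text{when }\textstyle\sum_j\xi_j=k.
\label{eq:tilt}
\end{equation}

Put $\sigma_j=s_j(1-s_j)$. For $i\ne j$ put $G_{ij}=(f^{ij}_{k-1})^2-f^{ij}_kf^{ij}_{k-2}$ and $\kappa_{ij}=-\Sigma_{ij}/(v_iv_j)$, and let $\kappa_{ii}=0$. The one- and two-coordinate marginals of $\nu_x$ give
\begin{equation}
v_j=\sigma_j\frac{f^j_{k-1}f^j_k}{f_k^2},\qquad
\kappa_{ij}=\frac{f_k^2\,G_{ij}}{f^i_{k-1}f^i_k\,f^j_{k-1}f^j_k}.
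\label{eq:kappa}
\end{equation}
Take two independent samples from $\mu_s$ with coordinates $i,j$ omitted, and let $2r$ be the number of places where they differ. Condition on their entrywise sum and use $\binom{2r}r-\binom{2r}{r+1}=\binom{2r}r/(r+1)$. This shows that $G_{ij}$ is the expectation of $1/(r+1)$ restricted to the event that both samples have sum $k-1$. Since $\E r\le\lambda(s)$, the Cauchy--Schwarz inequality gives
\begin{equation}
G_{ij}\ge\frac{(f^{ij}_{k-1})^4}{1+\lambda(s)}\ge0.
\label{eq:turan}
\end{equation}

Thus $\Sigma$ has nonpositive off-diagonal entries and zero row sums. So $2\operatorname{diag}(v)-\Sigma$ is diagonally dominant, and positive semidefinite. For $\sum_j\delta_j=0$ it follows that
\[
\delta^{\sf T}\Sigma^+\delta=\sup_u\,(2u\cdot\delta-u^{\sf T}\Sigma u)\ge\frac12\sum_j\frac{\delta_j^2}{v_j},
\]
which proves (d). From (\ref{eq:grad}) we get $\E D^2g[\xi-x]=d-(d-1)=1$.

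Conditioning $\nu_x$ on $\xi_i=1$ gives a law of the same form on the other coordinates, and does not increase their means. By induction $\E\prod_{j\in I}\xi_j\le\prod_{j\in I}x_j$ for all $I$. Therefore
\[
\E\exp\Big(2\alpha\sum_{j\in J}\xi_j\Big)\le\exp\Big((e^{2\alpha}-1)\sum_{j\in J}x_j\Big),
\]
and the same holds for $1-\xi$ and $1-x$. Bound $|\xi_j-x_j|$ by $\xi_j+x_j$ if $x_j\le1/2$, and by $(1-\xi_j)+(1-x_j)$ otherwise. As $\min(x_j,1-x_j)\le2v_j$, Cauchy--Schwarz completes the proof of (e).

\subsection{Proof of (a)--(c) for large $\lambda$}

We first show that there are absolute $\epsilon\in(0,1)$ and $\lambda_1$ with the following property. If $\lambda\ge\lambda_1$, and $s\in\mathbb C^d$ satisfies $\|s-x\|_x\le\epsilon$ and $|\sum_js_j-k|\le\epsilon\sqrt\lambda$, then
\begin{equation}
\big|\sqrt{2\pi\lambda}\,f^I_m-1\big|\le\tfrac12\quad(|I|\le2,\ |m-k|\le2),\qquad|G_{ij}|\le C\lambda^{-2}.
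\label{eq:fourier}
\end{equation}
Here the norm $\|\cdot\|_x$ is extended to all complex vectors by the same formula. Start from
\[
f^I_m=\int_{-\pi}^\pi\frac{d\omega}{2\pi}\,e^{-{\rm i}m\omega}\prod_{j\notin I}(1-s_j+s_je^{{\rm i}\omega}).
\]
Let $\omega_0$ be a small absolute constant. For $|\omega|\le\omega_0$ the logarithm of the $j$th factor is ${\rm i}s_j\omega-\frac12s_j(1-s_j)\omega^2+O(|s_j(1-s_j)||\omega|^3)$. So the integrand equals
\[
\exp\Big\{-\tfrac12\lambda\omega^2+O\big((1+\epsilon\sqrt\lambda)|\omega|+\epsilon\lambda\omega^2+\lambda|\omega|^3\big)\Big\}.
\]
For $|\omega|>\omega_0$ the $j$th factor has modulus at most $\exp\{-v_j(1-\cos\omega_0)+2|s_j-x_j|\}$, so the integrand is $O(e^{-\lambda/C})$ when $\epsilon$ is small. Rescaling $\omega$ by $\sqrt\lambda$, dominated convergence gives the first estimate for small $\epsilon$ and large $\lambda_1$. Each difference in $m$ multiplies the integrand by a factor of modulus at most $|\omega|$. So first and second differences are $O(\lambda^{-1})$ and $O(\lambda^{-3/2})$. The second estimate follows from $b^2-ac=(a-b)(b-c)-b(a-2b+c)$.

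Now let $\tilde x=x+\delta$, with $\delta$ complex, $\sum_j\delta_j=0$ and $\|\delta\|_x<\epsilon/10$. For complex $u$ with $\|u\|_\infty<\epsilon/(10\sqrt\lambda)$ put
\[
s_j=\frac{\tilde x_je^{u_j}}{1-\tilde x_j+\tilde x_je^{u_j}},\qquad
\Gamma_j(u)=\log\frac{f^j_k\,f^1_{k-1}}{f^j_{k-1}\,f^1_k}.
\]
We have $|s_j-\tilde x_j|\le2|\tilde x_j(1-\tilde x_j)u_j|$ and $\sum_j|\tilde x_j(1-\tilde x_j)|\le2\lambda$, so (\ref{eq:fourier}) applies. The identity $f^j_kf^i_{k-1}-f^j_{k-1}f^i_k=(s_i-s_j)G_{ij}$ then gives, for large $\lambda$,
\begin{equation}
|\Gamma_i(u)-\Gamma_j(u)|\le C|s_i-s_j|/\lambda,\qquad\|\Gamma(u)\|_\infty\le C/\lambda.
\label{eq:Gamma}
\end{equation}
By Cauchy's estimate, the derivative of $\Gamma$ has norm $O(\lambda^{-1/2})$ on the closed ball of half the radius. So there is an absolute $\lambda_0\ge\lambda_1$ such that, for $\lambda\ge\lambda_0$, $\Gamma$ is a contraction of that ball. Its fixed point $u$ is a uniform limit of iterates starting from $0$. It is therefore analytic in $\delta$, and real when $\delta$ is real.

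Suppose $\tilde x\in(0,1)^d$. At the fixed point, the odds of $\xi_j=1$ under $\mu_s$ conditioned on sum $k$ equal $\tilde x_j/(1-\tilde x_j)$ times a factor independent of $j$. That factor is $1$, since both mean vectors sum to $k$. So the conditioned law is $\nu_{\tilde x}$, the gradient of $g$ is $-u$, and (\ref{eq:gs}) becomes
\[
g(\tilde x)=\log f_k+\sum_j\big[\log(1-\tilde x_j+\tilde x_je^{u_j})-\tilde x_ju_j\big].
\]
The right-hand side is analytic on the whole complex ball $\|\delta\|_x<\epsilon/10$. The sum is $O(\lambda\|u\|_\infty^2)=O(1/\lambda)$, so the expression equals $-\frac12\log\lambda+O(1)$ there. This gives (a), and Cauchy's estimates give (c). Finally, (\ref{eq:Gamma}) at $\delta=0$ gives $|u_i-u_j|\le C(|x_i-x_j|+|u_i-u_j|)/\lambda$. This yields (b) if $\lambda_0$ is large enough.

\subsection{Proof of (a)--(c) for $\lambda<\lambda_0$}

Choose the constant in $\theta$ so that $\sum_js_j=k$, and put $\tau=\lambda(s)$. If $\tau\ge\lambda_1$, then (\ref{eq:fourier}) with $s$ in place of $x$, together with (\ref{eq:kappa}), gives $\lambda\ge\tau/9$. So $\tau\le9\lambda_0$ in all cases.

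A sum of independent Bernoulli variables has a log-concave law, with a mode at distance less than one from its mean \cite{Dar}. When the variance is bounded, Chebyshev's inequality shows that the mode has probability at least $1/C$. Thus $f_k\asymp1$, and (a) follows from (\ref{eq:gs}) and $g\le0$.

Next we show that
\begin{equation}
f^j_{k-1}f^j_k\asymp\tau.
\label{eq:ff}
\end{equation}
Let $X$ have law $f^j$. It is integer valued with mean $k-s_j$, so its variance $\tau-\sigma_j$ is at least $\sigma_j$, and hence at least $\tau/2$. The variance is also at least $f^j_{k-1}f^j_k$, which gives the upper bound. For the lower bound we may assume, by reflection, that $k$ is a mode. Since $f^j_k\ge1/C$, there is a bounded integer $R$ with $f^j_{k\pm R}\le f^j_k/2$. By log-concavity $f^j_{k\pm(r+R)}\le f^j_{k\pm r}/2$ for all $r\ge0$. Therefore
\[
\E(X-k)^2\le C(f^j_{k-1}+f^j_{k+1}),\qquad
f^j_{k+1}\le\E(X-k)_+\le\E(k-X)_+\le Cf^j_{k-1}.
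\]
So $\tau\le Cf^j_{k-1}$, which proves (\ref{eq:ff}). By (\ref{eq:kappa}),
\begin{equation}
v_j\asymp\tau\sigma_j,\qquad\lambda\asymp\tau^2,\qquad\kappa_{ij}\asymp G_{ij}/\lambda\le1/\lambda.
\label{eq:sizes}
\end{equation}
The ratio of the $\nu_x$-probabilities of $(\xi_i,\xi_j)=(1,0)$ and $(0,1)$ is $e^{\theta_i-\theta_j}$. This can be rewritten as
\[
e^{\gamma_j-\gamma_i}=\frac{1+\kappa_{ij}x_j(1-x_i)}{1+\kappa_{ij}x_i(1-x_j)}.
\]
Hence $|\gamma_i-\gamma_j|\le\kappa_{ij}|x_i-x_j|$, which proves (b).

For (c) we need a spectral gap for $\Sigma$. Sharp bounds of this kind are the subject of \cite{CC}; a crude one suffices here. We distinguish two cases.
\begin{itemize}
\item If $\tau\ge1/10$, unimodality of $f^{ij}$ gives $f^{ij}_{k-1}\ge\min(f^j_{k-1},f^j_k)\ge1/C$ for all $i\ne j$.
\item If $\tau<1/10$, let $J=\{j:s_j>1/2\}$. Since $\sum_j\min(s_j,1-s_j)<1/5$, we have $|J|=k$ and $\sum_{j\in J}(1-s_j)=\sum_{j\notin J}s_j$. So $J$ and its complement each carry at least a quarter of $\sum_j\sigma_j$, and hence a fixed fraction of $\sum_jv_j$. Moreover $f^{ij}_{k-1}\ge4/5$ for $i\in J$ and $j\notin J$.
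\end{itemize}
For the pairs named, (\ref{eq:turan}) and (\ref{eq:sizes}) give $\kappa_{ij}\ge1/(C\lambda)$. In either case it follows that, when $\sum_jv_ju_j=0$,
\[
u^{\sf T}\Sigma u=\tfrac12\sum_{i,j}\kappa_{ij}v_iv_j(u_i-u_j)^2\ge C^{-1}\sum_jv_ju_j^2 .
\]
Let $P$ be the stochastic matrix $P_{ij}=\kappa_{ij}v_j$, so that $\Sigma=\operatorname{diag}(v)(1-P)$. The last inequality gives $(\sum_jv_ju_j^2/\lambda)^{1/2}\le C\|(1-P)u\|_\infty$. Since $P_{ij}\le Cv_j/\lambda$ and $u=(1-P)u+Pu$, we obtain
\begin{equation}
\|u\|_\infty\le C\|(1-P)u\|_\infty\qquad\text{when }\textstyle\sum_jv_ju_j=0.
\label{eq:gap}
\end{equation}

Now move $x$ with constant velocity $\delta$, and denote derivatives by dots. Let the free constant in $\theta$ vary so that $\sum_jv_j\dot\gamma_j=\sum_jv_j\ddot\gamma_j=0$ at the starting point; (\ref{eq:kappa}) holds for every choice of that constant. From $\Sigma\dot\theta=\delta$ and $\dot\theta_j=\delta_j/v_j-\dot\gamma_j$ we get
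\[
(1-P)\dot\gamma=-\kappa\delta,\qquad(1-P)\ddot\gamma=\dot P\dot\gamma-\dot\kappa\delta .
\]
Put $b=\|\delta\|_1/\lambda$. By (\ref{eq:sizes}) and (\ref{eq:gap}), $\|\dot\gamma\|_\infty\le Cb$. Hence $\|\dot s\|_1=\sum_j\sigma_j|\dot\theta_j|\le C\tau b$, and every $f^I_m$ has derivative $O(\tau b)$. Differentiating (\ref{eq:kappa}) and using (\ref{eq:ff}) gives $|\dot\kappa_{ij}|\le Cb/\lambda$, and so $\sum_j|\dot P_{ij}|\le Cb$. By (\ref{eq:gap}) again, $\|\ddot\gamma\|_\infty\le Cb^2$. Thus
\[
|D^2g[\delta]|=|\delta\cdot\dot\gamma|\le C\lambda b^2,\qquad|D^3g[\delta]|=|\delta\cdot\ddot\gamma|\le C\lambda b^3 .
\]
This proves (c) and completes Lemma~\ref{lem:g}.

\section{The probability of equal row sums}
\label{app:F}

Here we prove Lemma~\ref{lem:F}. Put $x=y/n$, $\lambda=\lambda(x)$, $t=n\lambda$ and $r_n(y)=\log F_n(y)-\Phi_n(x)$. If $\lambda=0$ then $r_n(y)=0$. Otherwise delete the constant columns. At least two columns remain, each with $nx_j(1-x_j)\ge1/2$. So $t\ge1$ and $4\lambda\le d\le2t$.

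\subsection{A bounded number of rows}

Let $X$ be the vector of row sums. Given the other rows and the entrywise sum of rows $i$ and $i'$, the difference $X_i-X_{i'}$ is a sum of independent uniform signs. So moving two row sums closer together does not lower the probability of a value of $X$. It follows that $(k,\dots,k)$ is a mode of $X$, and in particular $F_n(y)>0$. Since $\E\sum_i(X_i-k)^2=n\lambda$, half of the mass of $X$ lies on $O_n((1+\lambda)^{(n-1)/2})$ points. Hence $F_n(y)\ge C_n^{-1}(1+\lambda)^{-(n-1)/2}$.

Conversely, the columns are independent. In each, the entries in rows $i$ and $n$ differ with probability at least $1/n$, and then both orders are equally likely. So at $\omega\in[-\pi,\pi]^{n-1}\times\{0\}$ the characteristic function of a column has modulus at most
\[
\min_{i<n}\Big[1-\frac{1-\cos(\omega_i/2)}n\Big]\le e^{-\|\omega\|_2^2/C_n}.
\]
Fourier inversion gives $F_n(y)\le C_n(1+\lambda)^{-(n-1)/2}$. With Lemma~\ref{lem:g}(a) we conclude that $r_n(y)=O_n(1)$. It remains to treat $n>n_0$, where $n_0\ge8$ is an absolute constant chosen below.

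\subsection{Removal of one row}

Conditioning on the last row $\xi$ gives $F_n(y)=\sum_\xi\mu_x(\xi)F_{n-1}(y-\xi)$, where $\xi$ runs over binary vectors with sum $k$. Put
\[
\delta=\frac{x-\xi}{n-1},\qquad x'=x+\delta=\frac{y-\xi}{n-1},\qquad t'=(n-1)\lambda(x').
\]
By (\ref{eq:tilt}), with $\nu=\nu_x$, the recursion becomes
\begin{equation}
\begin{gathered}
e^{r_n(y)}=\E_\nu\,e^{Y+r_{n-1}(y-\xi)},\\
Y=(n-1)\big[g(x')-g(x)-\gamma\cdot\delta\big]+\frac12\log\frac{1+t'}{1+t}.
\end{gathered}
\label{eq:rec}
\end{equation}
We will show that
\begin{equation}
|\E_\nu Y|+|\E_\nu e^Y-1|\le C\Big(\frac1{n^2}+\frac1{nt}\Big).
\label{eq:Y}
\end{equation}

The leading part of $Y$ is
\[
Y_0=\frac{n-1}2D^2g[\delta]+\frac{t'-t}{2(1+t)}.
\]
We have $\E_\nu\delta=0$ and $\E_\nu\|\delta\|_2^2=\lambda/(n-1)^2$, so $\E_\nu t'=t-t/(n-1)$. Lemma~\ref{lem:g}(e) now gives
\[
\E_\nu Y_0=\frac1{2(n-1)}-\frac t{2(n-1)(1+t)}=\frac1{2(n-1)(1+t)} .
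\]
This cancellation is the reason for the logarithmic term in $\Phi_n$. To prove (\ref{eq:Y}) it is enough to bound the mean of $\Delta=|Y-Y_0|+|e^Y-1-Y_0|$.

Put $\ell=\|\xi-x\|_1\le2t$, $\beta=1/n+\ell/t\le3$ and $\zeta=\min(n,t)\beta$. Then
\[
\|\delta\|_x\le2\beta,\qquad|t'-t|\le\lambda+\ell=t\beta .
\]

\paragraph{The event $\ell\le t/8$.}
Here $\beta\le1/4$ and $\|\delta\|_1\le\lambda/4$, so $\lambda(\cdot)\asymp\lambda$ on the segment from $x$ to $x'$. Lemma~\ref{lem:g}(c) and Taylor's theorem give $|Y|\le C\beta(1+\zeta)$ and $|Y-Y_0|\le C\beta^2(1+\zeta)$. Hence $\Delta\le C\beta^2e^{C\zeta}$. We average this with Lemma~\ref{lem:g}(e).

If $\lambda\ge1$, then $\beta=\zeta/n$ and $\zeta=1+\ell/\lambda$. Since $\E_\nu e^{\alpha\ell/\lambda}\le(\E_\nu e^{\alpha\ell})^{1/\lambda}\le e^{C_\alpha}$, the contribution is $O(n^{-2})$.

If $\lambda<1$, then $\beta=\zeta/t$ and $\zeta=\lambda+\ell$. Since $\zeta^2e^{C\zeta}\le2(e^{(C+1)\zeta}-1)$, which has mean $O(\lambda)$, the contribution is $O(\lambda/t^2)=O(1/(nt))$.

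\paragraph{The event $\ell>t/8$.}
We first show that $|Y|+|Y_0|\le C_1t$ for every $\xi$, with $C_1$ independent of $n_0$. This is immediate for $Y_0$ and for the logarithm in $Y$. For the remaining term, note that
\[
(1-u)\lambda\le\lambda(x+u\delta)\le4\lambda\qquad(0\le u\le1),
\]
by concavity and because $x'_j\le2x_j$ and $1-x_j'\le2(1-x_j)$. If $\lambda\ge1$, parts (a) and (b) of Lemma~\ref{lem:g} bound the term by $C(n\lambda+\ell/\lambda)\le Ct$. If $\lambda<1$, part (c) bounds the second derivative along the segment by $C\|\delta\|_1^2/[(1-u)\lambda]$. The integral form of Taylor's remainder then bounds the term by $C\ell^2/t\le Ct$.

Take $\alpha=8(C_1+2)$ and $n_0\ge C_\alpha$. By Markov's inequality and Lemma~\ref{lem:g}(e),
\[
\nu(\ell>t/8)\le\frac{e^{C_\alpha\lambda}-1}{e^{\alpha t/8}-1}\le C\lambda\,e^{-(C_1+1)t}.
\]
Since $\Delta\le Ce^{C_1t}$, this event contributes $O(te^{-t}/n)=O(1/(nt))$. This proves (\ref{eq:Y}).

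\subsection{Summation of the errors}

Let $\rho(\xi)=\nu(\xi)e^{Y+r_{n-1}(y-\xi)-r_n(y)}$. This is the law of the last row given that all row sums equal $k$, so by symmetry it has mean $x$. Apply Jensen's inequality to (\ref{eq:rec}), and to the identity $\E_\rho e^{r_n(y)-r_{n-1}(y-\xi)}=\E_\nu e^Y$. We find
\begin{equation}
\E_\nu r_{n-1}(y-\xi)+\E_\nu Y\ \le\ r_n(y)\ \le\ \E_\rho r_{n-1}(y-\xi)+\log\E_\nu e^Y.
\label{eq:sandwich}
\end{equation}
Under both $\nu$ and $\rho$ the mean of $x'$ is $x$. Concavity of $\lambda(\cdot)$ gives $\E t'\le t-t/n$. Since $t/(1+t)$ is increasing and concave, and $t\ge1$,
\begin{equation}
\E\frac{t'}{1+t'}\le\frac t{1+t}-\frac t{n(1+t)^2}\le\frac t{1+t}-\frac1{4nt}.
\label{eq:drift}
\end{equation}
We claim that, for a sufficiently large absolute constant $B$,
\[
|r_n(y)|\le B\Big(\frac t{1+t}+2-\frac1n\Big).
\]
This holds for $n\le n_0$ by the first part of this appendix. Suppose it holds for $n-1$. By (\ref{eq:drift}), the mean of $|r_{n-1}(y-\xi)|$ under $\nu$ or $\rho$ lies below the claimed bound by at least $B[1/(4nt)+1/n^2]$. For large $B$ this absorbs the error (\ref{eq:Y}) in (\ref{eq:sandwich}), and the claim follows for $n$. Hence $|r_n(y)|\le3B$ for all $n$ and $y$, which is Lemma~\ref{lem:F}.

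\end{document}
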